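# Preserving Binary Calibration Functions Takes K(K−1)/2 Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how far the reduction of multiclass calibration functions to binary ones can be taken. Many multiclass surrogate losses are built by applying a binary loss $\varphi$ to affine functions of the scores and adding the results. Ávila Pires and Szepesvári (2016) bounded the calibration functions of several such losses in terms of the binary one, under conditions that must be checked for each $\varphi$. We ask whether some construction of this kind works for every calibrated convex $\varphi$.

With $K\ge3$ classes, this takes exactly $K(K-1)/2$ scores. With fewer, every finite construction loses calibration for some $\varphi$ arbitrarily close to the logistic loss, and can have an arbitrarily small calibration function even when $\varphi$ is differentiable. Constructions with infinitely many terms still turn some linear calibration function into one that is at best quadratic. These bounds hold for every rule that converts scores into classes. With $K(K-1)/2$ scores nothing is lost: the one-versus-one loss, combined with a rule from voting theory, has exactly the binary calibration function for every such $\varphi$ and every $K$.

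## 1 Introduction

A classifier is usually trained by minimizing a convex *surrogate* of the 0-1 loss. A *calibration function* (Steinwart, 2007) tells us how small the excess surrogate risk must be to guarantee a given excess misclassification probability. For two classes the theory is complete. Bartlett et al. (2006) showed that a convex margin loss is calibrated exactly when its transformation function $\varphi$ has a positive derivative at zero, and they gave a formula for its best calibration function, $\delta_{\rm binary}$.

Our starting point is the work of Ávila Pires and Szepesvári (2016), who set out to carry this formula to $K$ classes. They give conditions under which the best multiclass calibration function, $\delta_{\max}$, is bounded below in terms of $\delta_{\rm binary}$. Their case studies for families of losses each keep an assumption on $\varphi$ that has no binary counterpart. For the loss of Lee et al. (2004), they conjecture that differentiability is enough. They leave for future work the losses of Weston and Watkins (1998) and Zou et al. (2006), as well as simplex coding and more general score transformations. One may hope that the right transformation removes the extra assumptions.

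We settle this for all affine score transformations at once. Our main contribution is a lower bound: any way of adding up copies of $\varphi$ that preserves all binary calibration functions needs $\binom K2$ scores. If there are finitely many copies, the same number is needed just to preserve calibration. The construction need not be symmetric, and the rule that selects a class may depend on $\varphi$. To our knowledge, the best previous bound was $K-1$, the number of scores needed by any calibrated convex loss (Ramaswamy and Agarwal, 2016).

We match this bound with an example. The one-versus-one loss has $\binom K2$ scores, and we give a selector under which $\delta_{\max}=\delta_{\rm binary}$ for every calibrated convex $\varphi$.

Section 2 defines the constructions we study. Section 3 reviews earlier results and states ours. Section 4 develops the general analysis behind the lower bound. The case studies in Section 5 complete the proofs and refute the conjecture mentioned above. Section 6 discusses limitations, and Appendix A contains two deferred proofs.

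## 2 Preliminaries

**Problem definition.** There are $K\ge3$ classes, forming the set $[K]$. We write $\Delta$ for the probability simplex in $\mathbb R^K$, $\Delta^\circ$ for its points with positive coordinates, and $u$ for the uniform distribution. The standard basis vectors are $e_y$, and $\mathcal S_0\subset\mathbb R^K$ is the space of vectors that sum to zero.

A surrogate loss with $d$ scores is a lower-bounded function $L:\mathbb R^d\times[K]\to\mathbb R$. A *selector* is any map $f:\mathbb R^d\to[K]$. For $p\in\Delta$, the pointwise surrogate risk, its optimal value and the regret are
$$
R(s,p)=\sum_y p_yL(s,y),\qquad H(p)=\inf_sR(s,p),\qquad \operatorname{Reg}(s,p)=R(s,p)-H(p).
$$

**Transformation functions.** We call $\varphi:\mathbb R\to\mathbb R$ *admissible* if it is convex, lower-bounded, and differentiable at zero with $\varphi'(0)>0$. Our counterexamples belong to a smaller class. We call $\varphi$ *linear-core* if it is convex, non-negative, non-decreasing, 1-Lipschitz, and affine with slope $1/2$ near zero.

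The logistic function is $\varphi_0(t)=\ln(1+e^t)$, with derivative $\sigma$. Inserting a segment at the origin gives, for each $\tau>0$, a continuously differentiable linear-core function:
$$
\varphi_\tau(t)=\begin{cases}\varphi_0(t+\tau),&t\le-\tau,\\ \varphi_0(0)+(t+\tau)/2,&|t|\le\tau,\\ \varphi_0(t-\tau)+\tau,&t\ge\tau.\end{cases}
$$
It satisfies $|\varphi_\tau-\varphi_0|\le\tau$. Up to scaling and reflection, this family is due to Mohri and Zhong (2026), from whom we also borrow the name.

**Schemes.** A scheme is a recipe for turning any transformation function into a multiclass loss.

**Definition 2.1.** A *scheme* of dimension $d$ is a tuple $(\mu_1,\dots,\mu_K)$ of finite non-negative Borel measures with bounded support in $\mathbb R^d\times\mathbb R$. It maps $\varphi$ to the loss
$$
L_\varphi(s,y)=\int\varphi(a\cdot s+b)\,d\mu_y(a,b).
$$
The scheme is *finite* if the measures have finite support.

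We call $(a,b)$ a *term* and $a\cdot s+b$ its *margin* at $s$. We write $\mu=\sum_y\mu_y$ and $\mu_p=\sum_yp_y\mu_y$, and "a.e." refers to $\mu$. Linear equality constraints on the scores are handled by a choice of coordinates.

Table 1 lists some finite schemes. Those losses of Doğan et al. (2016) that aggregate margins by summation are further examples.

| Scheme | $L_\varphi(s,y)$ | $d$ |
|---|---|---|
| Weston and Watkins (1998) | $\sum_{k\ne y}\varphi(s_k-s_y)$ | $K$ |
| Lee et al. (2004) | $\sum_{k\ne y}\varphi(s_k)$, $s\in\mathcal S_0$ | $K-1$ |
| One-versus-all (Rifkin and Klautau, 2004) | $\varphi(-s_y)+\sum_{k\ne y}\varphi(s_k)$ | $K$ |
| Zou et al. (2006) | $\varphi(-s_y)$, $s\in\mathcal S_0$ | $K-1$ |
| Simplex coding (Mroueh et al., 2012) | $\sum_{k\ne y}\varphi(c_k\cdot s)$ | $K-1$ |
| Output codes (Allwein et al., 2000) | $\sum_j\varphi(-C_{yj}s_j)$ | columns of $C$ |
| One-versus-one (Friedman, 1996) | $\sum_{k\ne y}\varphi(-s_{yk})$, $s_{ky}=-s_{yk}$ | $\binom K2$ |

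*Table 1: Examples of finite schemes.*

## 3 Calibration functions

### 3.1 The maximum calibration function

A class $i$ is *$\varepsilon$-suboptimal* for $p$ if $\max_yp_y-p_i\ge\varepsilon$. Following Steinwart (2007), for a loss, a selector and $\varepsilon\in(0,1]$, we set
$$
\delta_{\max}(\varepsilon)=\inf\{\operatorname{Reg}(s,p): f(s)\text{ is }\varepsilon\text{-suboptimal for }p\}.
$$
The loss is *calibrated* with $f$ if $\delta_{\max}$ is positive everywhere.

To bound $\delta_{\max}$ without knowing the selector, we look on both sides of a tie. The *wall* between classes $i\ne k$ is
$$
W_{ik}=\{p\in\Delta^\circ:p_i=p_k>p_l\text{ for all }l\ne i,k\}.
$$

**Lemma 3.1.** Let $p\in W_{ik}$ and $h\in\mathcal S_0$ with $h_i-h_k=1$. For all $\varepsilon$ below a positive threshold depending only on $p$ and $h$, every loss and every selector satisfy
$$
\delta_{\max}(\varepsilon)\le\inf_s\{\operatorname{Reg}(s,p+\varepsilon h)+\operatorname{Reg}(s,p-\varepsilon h)\}
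=2H(p)-H(p+\varepsilon h)-H(p-\varepsilon h).
$$

*Proof.* For small $\varepsilon$, both $p\pm\varepsilon h$ are distributions, and every class other than $i,k$ is $\varepsilon$-suboptimal for both. Class $k$ is $\varepsilon$-suboptimal for $p+\varepsilon h$, and class $i$ for $p-\varepsilon h$. Whatever $f(s)$ is, one of the two regrets is therefore at least $\delta_{\max}(\varepsilon)$. The equality follows from the linearity of $R$ in $p$. ∎

### 3.2 The binary case

For $\varepsilon\in[0,1]$, define
$$
\Gamma(\varepsilon,t)=\varphi(0)-\tfrac{1+\varepsilon}2\varphi(-t)-\tfrac{1-\varepsilon}2\varphi(t),\qquad
\delta_{\rm binary}(\varepsilon)=\sup_t\Gamma(\varepsilon,t).
$$

**Theorem 3.2 (Bartlett et al., 2006).** For convex, lower-bounded $\varphi$, the binary margin loss with the sign selector is calibrated if and only if $\varphi$ is admissible. In that case its maximum calibration function is $\delta_{\rm binary}$.

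The function $\delta_{\rm binary}$ is convex, non-negative and zero at zero. Hence it is non-decreasing, and
$$
\lambda\,\delta_{\rm binary}(\varepsilon/\lambda)\ge\delta_{\rm binary}(\varepsilon)\qquad(0<\varepsilon\le\lambda\le1).\tag{3.1}
$$
If $\varphi$ has slope $1/2$ on $[-\tau,\tau]$, then $\delta_{\rm binary}(\varepsilon)\ge\Gamma(\varepsilon,\tau)=\tau\varepsilon/2$. So every linear-core function has a *linear* binary calibration function.

### 3.3 The multiclass case

**Calibration.** Zhang (2004) and Tewari and Bartlett (2007) proved calibration for several schemes of Table 1 under regularity assumptions on $\varphi$. Wang and Scott (2024) did so for a broad class of regular symmetric losses, and Ramaswamy et al. (2014) studied the consistency of output codes.

Tewari and Bartlett also found that a kink in $\varphi$ can destroy calibration of the loss of Lee et al. (2004), and Ávila Pires and Szepesvári (2016) gave a similar example. These examples are the closest precursors of our lower bound, and we take from them the idea of placing kinks at an optimal score. Each concerns one particular scheme.

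**Calibration functions.** Reductions to binary quantities were developed by Zhang (2004), Ávila Pires et al. (2013), and Ávila Pires and Szepesvári (2016). Frongillo and Waggoner (2021) showed that calibrated polyhedral losses have linear calibration functions, while smooth, locally strongly convex ones have at best quadratic ones. Our quadratic bound uses the same local mechanism. The new step is to show that too few scores force curvature in the relevant directions, although $\varphi$ itself is affine near zero.

We can now state our results.

**Theorem 3.3.** Consider any scheme of dimension $d<\binom K2$. The following hold for every selector, including selectors that depend on $\varphi$.

- **(a)** If the scheme is finite, then for every $\eta>0$ there is a piecewise linear, linear-core $\varphi$ with $\sup_t|\varphi(t)-\varphi_0(t)|\le\eta$ for which $L_\varphi$ is not calibrated.
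- **(b)** If the scheme is finite, then for every non-decreasing $\omega:(0,1]\to(0,\infty)$ there is a continuously differentiable linear-core $\varphi$ with $\delta_{\max}(\varepsilon)\le\omega(\varepsilon)$ for all small $\varepsilon$.
- **(c)** Whether or not the scheme is finite, for all sufficiently small $\tau>0$ the loss $L_{\varphi_\tau}$ has $\delta_{\max}(\varepsilon)=O(\varepsilon^2)$ as $\varepsilon\to0$.

**Theorem 3.4.** The one-versus-one scheme has a selector, independent of $\varphi$ and computable in time $O(K^3)$, such that for every admissible $\varphi$ and every $\varepsilon\in(0,1]$,
$$
\delta_{\max}(\varepsilon)=\delta_{\rm binary}(\varepsilon).
$$

Thus $\binom K2$ is the least dimension of a finite scheme that is calibrated for all admissible $\varphi$. It is also the least dimension of any scheme that guarantees $\delta_{\max}(\varepsilon)\ge c\,\delta_{\rm binary}(c\varepsilon)$ for all admissible $\varphi$, even if $c\in(0,1]$ may depend on $\varphi$ and $K$.

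## 4 A general analysis of schemes

Away from zero, an admissible $\varphi$ may bend as sharply as we like, so a term with non-zero margin can be made to resist any movement of the score. A scheme must therefore be able to break each tie by moving only terms whose margin is zero. We first make this precise, and then count how many ties can be broken in this way.

Define the linear map $M:\mathbb R^d\to\mathbb R^K$ by $(Mv)_y=\int a\cdot v\,d\mu_y$. For a Borel set $E$ of terms, the directions that leave the margins in $E$ unchanged form the subspace
$$
N(E)=\{v\in\mathbb R^d:a\cdot v=0\text{ for a.e. }(a,b)\in E\}.
$$
We say that $E$ *locks* the pair $\{i,k\}$ if no $v\in N(E)$ satisfies $Mv=e_i-e_k$. Enlarging $E$ preserves this property. Since a decreasing chain of subspaces stabilizes,
$$
E_n\uparrow E\quad\Longrightarrow\quad N(E_n)=N(E)\text{ for all large }n.\tag{4.1}
$$

Two schemes are *equivalent* if, for every non-decreasing admissible $\varphi$, their functions $H$ differ by a linear function of $p$. The bound in Lemma 3.1 is the same for equivalent schemes.

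We state our first tool and then the two conditions it uses. Its proof is in Appendix A.

**Lemma 4.1.** Fix a scheme, a linear-core $\varphi$, and a choice of subgradients $\gamma(t)\in\partial\varphi(t)$. Fix $p\in W_{ik}$, a score $s$ with margins $z=a\cdot s+b$, and Borel sets of terms $E'\subseteq E$. Under Conditions 1 and 2, there are $C,\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$, $t>0$ and
$$
\min\{\gamma(z+t)-\gamma(z),\ \gamma(z)-\gamma(z-t)\}\ge C\varepsilon\quad\text{a.e. on }E',\tag{4.2}
$$
then $\delta_{\max}(\varepsilon)\le C\varepsilon t$ for this scheme and every equivalent one, with any selector.

**Condition 1.** The score $s$ is stationary for $p$, that is, $\int\gamma(z)\,a\,d\mu_p=0$.

**Condition 2.** The set $E$ locks $\{i,k\}$, we have $N(E')=N(E)$, and $\gamma(z)=1/2$ a.e. outside $E$.

**Example 4.2.** Take the Weston–Watkins scheme with $\varphi_\tau$, for any $\tau>0$. Let $p=(\alpha,\alpha,\beta,\dots,\beta)$ with $\alpha>\beta>0$, and let $s=(\theta,\theta,0,\dots,0)$ with $\theta=\tau+\ln(\alpha/\beta)$. This score minimizes each pairwise contribution $p_j\varphi_\tau(s_l-s_j)+p_l\varphi_\tau(s_j-s_l)$ to the risk, so Condition 1 holds.

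Let $E=E'$ consist of the terms that compare a class in $\{1,2\}$ with a class outside it. All other terms have margin zero. The space $N(E)$ consists of the constant vectors, which $M$ maps to zero, so Condition 2 holds for $\{1,2\}$.

The margins in $E$ are $\pm\theta$, where $\varphi_\tau''>0$. Hence (4.2) holds with $t=O(\varepsilon)$, and $\delta_{\max}(\varepsilon)=O(\varepsilon^2)$. Mohri and Zhong (2026) report a linear bound for multiclass sum losses built from linear cores. This example shows that, for the Weston–Watkins sum with logistic tails, such a bound cannot hold when $K\ge3$.

For an arbitrary scheme we cannot write down an optimal score, and one may not even exist. The next lemma, also proved in Appendix A, deals with existence. Call a scheme *coercive* if $\mu\{a\cdot r>0\}>0$ for every non-zero $r\in\mathbb R^d$. We allow $d=0$.

**Lemma 4.3.** Every scheme is equivalent to a coercive scheme of no larger dimension, which is finite if the original is. For a coercive scheme and $p\in\Delta^\circ$:

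1. With $\varphi_0$, the risk $R(\cdot,p)$ has a unique minimizer $s(p)$, which is real-analytic in $p$.
2. With $\varphi_\tau$, it has a minimizer $s_\tau$, and any such minimizers satisfy $s_\tau\to s(p)$ as $\tau\to0$.

Write $z_p=a\cdot s(p)+b$ for the optimal logistic margins. The following count is the core of the lower bound.

**Lemma 4.4.** Consider a coercive scheme of dimension $d$. For all but at most $d$ pairs $\{i,k\}$, there is $p\in W_{ik}$ such that $\{z_p\ne0\}$ locks $\{i,k\}$.

*Proof.* Call a pair *exceptional* if it has no such $p$. We attach a vector in $\mathbb R^d$ to each exceptional pair and show that these vectors are linearly independent. Let
$$
Z_{ik}=\{(a,b):a\cdot s(p)+b=0\text{ for all }p\in W_{ik}\}.
$$

*Step 1: choosing the vectors.* The wall $W_{ik}$ is convex and relatively open. For a term outside $Z_{ik}$, the function $p\mapsto z_p$ is analytic and not identically zero on $W_{ik}$, so its zero set has Lebesgue measure zero in $W_{ik}$. By Fubini's theorem, there is $p\in W_{ik}$ for which $\{z_p=0\}$ equals $Z_{ik}$ up to a $\mu$-null set. If the pair is exceptional, $\{z_p\ne0\}$ does not lock it. So there is $v_{ik}$ with
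$$
Mv_{ik}=e_i-e_k,\qquad a\cdot v_{ik}=0\quad\text{a.e. outside }Z_{ik}.\tag{4.3}
$$

*Step 2: a term that vanishes on two walls is constant to first order at $u$.* Let $D:\mathcal S_0\to\mathbb R^d$ be the derivative of $s(\cdot)$ at $u$. If $h\in\mathcal S_0$ satisfies $h_i=h_k>h_l$ for all other $l$, then $u+th\in W_{ik}$ for small $t>0$. Such vectors $h$ form a non-empty open subset of the hyperplane $T_{ik}=\{h\in\mathcal S_0:h_i=h_k\}$. Hence every term in $Z_{ik}$ satisfies
$$
z_u=0,\qquad a\cdot Dh=0\quad\text{for all }h\in T_{ik}.\tag{4.4}
$$
Distinct pairs give distinct hyperplanes of $\mathcal S_0$, and two distinct hyperplanes span $\mathcal S_0$. Therefore, if $\{j,l\}\ne\{i,k\}$,
$$
a\cdot Dh=0\quad\text{for all }(a,b)\in Z_{ik}\cap Z_{jl}\text{ and all }h\in\mathcal S_0.\tag{4.5}
$$

*Step 3: independence.* Fix an exceptional pair, put $h=e_i-e_k$, and define the linear functional
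$$
\Lambda_{ik}(v)=\int_{Z_{ik}}(a\cdot Dh)(a\cdot v)\,d\mu.
$$
By (4.3) and (4.5), $\Lambda_{ik}(v_{jl})=0$ for every other exceptional pair.

Optimality of $s(p)$ gives $\sum_yp_y\int\sigma(z_p)(a\cdot v_{ik})\,d\mu_y=0$ for all $p\in\Delta^\circ$. Differentiating at $u$ in the direction $h$,
$$
\sum_yh_y\int\sigma(z_u)(a\cdot v_{ik})\,d\mu_y+\frac1K\int\sigma'(z_u)(a\cdot Dh)(a\cdot v_{ik})\,d\mu=0.
$$
By (4.3), only $Z_{ik}$ contributes to these integrals, and there $z_u=0$ by (4.4). Since $\sigma(0)=1/2$ and $\sigma'(0)=1/4$, we obtain
$$
\tfrac12\,h\cdot Mv_{ik}+\tfrac1{4K}\Lambda_{ik}(v_{ik})=0.
$$
Thus $\Lambda_{ik}(v_{ik})=-4K\ne0$. Each functional is non-zero on its own vector and zero on the others, so the vectors are linearly independent. There are at most $d$ of them. ∎

## 5 Case studies

Sections 5.1 and 5.2 prove Theorem 3.3. Lemma 4.1 applies to all equivalent schemes, so by Lemma 4.3 we may assume there that the scheme is coercive. Since $d<\binom K2$, Lemma 4.4 provides a pair $\{i,k\}$ and $p\in W_{ik}$ such that $\{z_p\ne0\}$ locks the pair. We fix them for both subsections.

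### 5.1 Finite schemes with few scores

Take $s=s(p)$ and $E=E'=\{z_p\ne0\}$. Let $X$ be the finite set of non-zero margins at $s$. If a linear-core $\varphi$ has subgradients with
$$
\gamma(x)=\sigma(x)\quad\text{for all }x\in X,\tag{5.1}
$$
then Conditions 1 and 2 hold, because also $\gamma(0)=1/2=\sigma(0)$. We are free to shape $\varphi$ subject to (5.1).

*Proof of Theorem 3.3(a).* Choose a finite set of nodes that contains $X$, is symmetric about zero, and omits zero. Let $\varphi$ interpolate $\varphi_0$ linearly between the nodes, with slope $0$ to the left of all nodes and slope $1$ to their right.

The slopes increase, so $\varphi$ is convex. The identity $\varphi_0(t)-\varphi_0(-t)=t$ shows that the central piece has slope $1/2$, so $\varphi$ is linear-core. We have $|\varphi-\varphi_0|\le\eta$ provided that consecutive nodes are within $\eta$ of each other and $\varphi_0\le\eta$ at the leftmost node.

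By strict convexity of $\varphi_0$, the value $\sigma(x)$ lies strictly between the two slopes of $\varphi$ at each node $x$. We may thus choose $\gamma$ to satisfy (5.1). The left side of (4.2) is then at least a constant $c>0$ for *every* $t>0$. For $\varepsilon\le\min\{\varepsilon_0,c/C\}$, Lemma 4.1 gives $\delta_{\max}(\varepsilon)\le C\varepsilon t$ for all $t>0$. Hence $\delta_{\max}(\varepsilon)=0$. ∎

*Proof of Theorem 3.3(b).* The function $\Omega(\varepsilon)=\int_0^\varepsilon\omega$ is continuous and strictly increasing, with $\Omega(0)=0$ and $\Omega\le\omega$. Put $m(t)=\sqrt{\Omega^{-1}(t)}$. For a small $\rho>0$, define
$$
\gamma=\tfrac12\ \text{ on }[-\rho,\rho],\qquad \gamma(x\pm t)=\sigma(x)\pm m(t)\quad(x\in X,\ 0\le t\le\rho).
$$
When $\rho$ is small enough, these intervals are disjoint, and the prescribed values are non-decreasing and lie in $(0,1)$. Extend $\gamma$ to a continuous non-decreasing function that equals $0$ far to the left and $1$ far to the right. Then $\varphi(t)=\int_{-\infty}^t\gamma$ is continuously differentiable, is linear-core, and satisfies (5.1).

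For small $\varepsilon$ and $t=\Omega(\varepsilon)$, the left side of (4.2) is $\sqrt\varepsilon\ge C\varepsilon$. Lemma 4.1 gives $\delta_{\max}(\varepsilon)\le C\varepsilon\,\Omega(\varepsilon)\le\omega(\varepsilon)$. ∎

### 5.2 Arbitrary schemes with few scores

*Proof of Theorem 3.3(c).* By (4.1), there is $\rho>0$ such that $\{|z_p|\ge\rho\}$ locks $\{i,k\}$. Let $s=s_\tau$ be as in Lemma 4.3, with margins $z$, and let $\gamma=\varphi_\tau'$. Condition 1 holds by optimality.

The support of $\mu$ is bounded and $s_\tau\to s(p)$. For all small $\tau$, we therefore have $|z-z_p|<\rho-\tau$ on the support. The set $E=\{|z|>\tau\}$ then contains $\{|z_p|\ge\rho\}$ up to a null set, so it locks the pair. Outside $E$ we have $\gamma(z)=1/2$. By (4.1), there is $\rho'>0$ such that $E'=\{|z|\ge\tau+2\rho'\}$ has $N(E')=N(E)$. This verifies Condition 2.

The margins are bounded, and $\varphi_\tau''$ is bounded away from zero on bounded subsets of $\{|t|>\tau\}$. So there is $c>0$ such that the left side of (4.2) is at least $ct$ whenever $t\le\rho'$. Taking $t=C\varepsilon/c$ gives $\delta_{\max}(\varepsilon)\le C^2\varepsilon^2/c$ for small $\varepsilon$. ∎

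### 5.3 The one-versus-one loss

The score now has one coordinate per pair, with $s_{ki}=-s_{ik}$. We read $s_{ji}>0$ as "$j$ beats $i$ with strength $s_{ji}$". It is classical that exact pairwise comparisons identify the best class (Friedman, 1996). A calibration function must also handle inexact scores, which may contain cycles.

Call a win of $j$ over $i$ *answered* if there is a simple path $i=k_0,k_1,\dots,k_n=j$ with $s_{k_{l-1}k_l}\ge s_{ji}$ for all $l$. **The selector returns any class all of whose defeats are answered.** This is the Split Cycle rule of Holliday and Pacuit (2023). The winners under the method of Schulze (2011) also have this property.

Such a class exists. The unanswered wins cannot contain a directed cycle, because the weakest win on that cycle would be answered by the others. They form an acyclic graph, which has a vertex with no incoming edge. An all-pairs widest-path computation finds one in time $O(K^3)$.

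*Proof of Theorem 3.4.* Fix $p$ and let $c=\varphi'(0)>0$. Define
$$
r_{jl}(t)=p_j\varphi(-t)+p_l\varphi(t)-\inf_{t'}\{p_j\varphi(-t')+p_l\varphi(t')\}\ge0.
$$
Then $r_{jl}(s_{jl})=r_{lj}(s_{lj})$. Since the coordinates vary independently, $\operatorname{Reg}(s,p)=\sum_{j<l}r_{jl}(s_{jl})$. The tangent to $\varphi$ at zero gives
$$
r_{jl}(t)\ge r_{jl}(0)+c\,(p_l-p_j)\,t.\tag{5.2}
$$

Suppose that $f(s)=i$ and $p_j-p_i\ge\varepsilon$. Put $m=s_{ji}$. We claim that
$$
\operatorname{Reg}(s,p)\ge r_{ji}(0).\tag{5.3}
$$
By (5.2), the pair $\{i,j\}$ contributes at least $r_{ji}(0)-cm(p_j-p_i)$. This proves (5.3) if $m\le0$.

If $m>0$, take a path that answers the win. Its edges involve distinct pairs, none of which is $\{i,j\}$, because $s_{ij}<0$. Each edge satisfies
$$
r_{k_{l-1}k_l}(s_{k_{l-1}k_l})\ge cm\,(p_{k_l}-p_{k_{l-1}}).
$$
When the difference on the right is positive, this follows from (5.2) and $s_{k_{l-1}k_l}\ge m$. Otherwise it follows from non-negativity. The right sides telescope to $cm(p_j-p_i)$, which proves (5.3).

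Finally, by (3.1),
$$
r_{ji}(0)=(p_i+p_j)\,\delta_{\rm binary}\!\left(\frac{p_j-p_i}{p_i+p_j}\right)\ge\delta_{\rm binary}(p_j-p_i)\ge\delta_{\rm binary}(\varepsilon).
$$
Hence $\delta_{\max}\ge\delta_{\rm binary}$.

For the reverse inequality, fix $\eta>0$ and choose $t$ with $\varphi(-t)\le\inf\varphi+\eta$. Take a score with $s_{12}=0$ and $s_{1l}=s_{2l}=t$ for $l\ge3$. Under each of the two distributions $(\frac{1\pm\varepsilon}2,\frac{1\mp\varepsilon}2,0,\dots,0)$, its regret is at most $\delta_{\rm binary}(\varepsilon)+(K-2)\eta$. Every class is $\varepsilon$-suboptimal for at least one of them. Let $\eta\to0$. ∎

Since $\delta_{\rm binary}$ is convex, Jensen's inequality gives the corresponding risk bound. For every data distribution and every score function,
$$
\delta_{\rm binary}(\text{excess misclassification risk})\le\text{excess surrogate risk}.
$$

No selector that sees only the signs of the scores can achieve the equality in Theorem 3.4 when $K=3$. Take $\varphi(t)=(1+t)^2$, so that $\delta_{\rm binary}(\varepsilon)=\varepsilon^2$. After a cyclic relabeling, the selector returns class 1 when $s_{12},s_{23},s_{31}>0$. Take $p=(\frac13-\frac\varepsilon2,\frac13,\frac13+\frac\varepsilon2)$, set $s_{31}$ to its optimal value, and let $s_{12},s_{23}\downarrow0$. The regret tends to $r_{12}(0)+r_{23}(0)=(\frac34+o(1))\varepsilon^2$.

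### 5.4 A scheme with infinitely many terms

We next check that finiteness is needed in Theorem 3.3(a) and (b), and that the exponent in (c) is sharp. Let $d=K-1$ and let $a$ be uniform on the unit sphere of $\mathcal S_0$. Consider
$$
L_\varphi(s,y)=\mathbb E[(1-a_y)\varphi(a\cdot s)],\qquad s\in\mathcal S_0,
$$
with a selector that returns a largest coordinate of $s$. This combines simplex coding with an average over weighted binary problems, in the spirit of Langford and Beygelzimer (2005).

**Proposition 5.1.** For every admissible $\varphi$, this loss satisfies
$$
\delta_{\max}(\varepsilon)\ge\frac{\varepsilon^2}{4d^{3/2}}\ \inf_{\varepsilon/\sqrt{2d}\le\eta\le1}\frac{\delta_{\rm binary}(\eta)}{\eta^2}.
$$
In particular it is calibrated, and $\delta_{\max}(\varepsilon)\ge c\varepsilon^2$ for some $c>0$ whenever $\varphi$ is linear-core.

*Proof.* Let $A$ have the distribution of $a\cdot n$ for a unit vector $n\in\mathcal S_0$. It is symmetric, with $\mathbb EA^2=1/d$ and $\mathbb E|A|\le d^{-1/2}$. For $w\in[0,1]$, put
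$$
G(w)=\sup_{r\in\mathbb R}\{\varphi(0)-\mathbb E[(1-wA)\varphi(rA)]\}.
$$
This function is convex and non-negative, and $G(0)=0$.

Let $x=p-u$ and $w=\|x\|$. Rotational symmetry gives $R(rn,p)=\mathbb E[(1-(x\cdot n)A)\varphi(rA)]$, so $H(p)\le\varphi(0)-G(w)$. For $r\ge0$ we also have $R(rn,p)\ge\varphi(0)-G((x\cdot n)_+)$. When $x\cdot n<0$, this follows from the tangent to $\varphi$ at zero.

Suppose that $s=rn$ with $r\ge0$, that $n_i=\max_yn_y$, and that $p_j-p_i\ge\varepsilon$. Averaging coordinates $i$ and $j$ of $x$ does not decrease its inner product with $n$. The resulting vector has norm $\bar w$ with $\bar w^2\le w^2-\varepsilon^2/2$. Hence $w\ge\varepsilon/\sqrt2$ and
$$
\operatorname{Reg}(s,p)\ge G(w)-G(\bar w)\ge\Big(1-\frac{\bar w}w\Big)G(w)\ge\frac{\varepsilon^2}{4w^2}G(w).
$$

Write $\Gamma(\eta,t)=\eta U(t)-V(t)$, where $V(t)=\frac12(\varphi(t)+\varphi(-t))-\varphi(0)\ge0$. The function $\Gamma$ is concave in $t$ and vanishes at $t=0$. By symmetry of $A$, for every $r$,
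$$
G(w)\ge\mathbb E\,\Gamma(w|A|,r|A|)\ge\mathbb E\big[|A|\,\Gamma(w|A|,r)\big]\ge\frac{wU(r)}d-\frac{V(r)}{\sqrt d}=\frac{\Gamma(w/\sqrt d,r)}{\sqrt d}.
$$
Take the supremum over $r$ and set $\eta=w/\sqrt d$. ∎

### 5.5 The conjecture on the loss of Lee et al. (2004)

For this loss, Ávila Pires and Szepesvári (2016, Section 5.3) reduce the analysis to the quantity
$$
Q(\theta)=\sup_t\{(2-p_1-p_2)\varphi(\theta)-(1-p_1)\varphi(\theta+t)-(1-p_2)\varphi(\theta-t)\}.
$$
Their conjecture implies that $\inf_{\theta\ge0}Q(\theta)=Q(0)$ whenever $\varphi$ is differentiable. Theorem 3.3(b) shows that the intended consequence, a bound in terms of $\delta_{\rm binary}$ for all differentiable $\varphi$, fails for every finite scheme with fewer than $\binom K2$ scores.

The conjecture also has a small explicit counterexample. Take $(p_1,p_2)=(\frac12,0)$ and
$$
\varphi(t)=(1+t)_+^2+21(t-1)_+^2.
$$
The objective defining $Q(\theta)$ is concave in $t$. On $0\le t\le1$, it equals $t-\frac32t^2$ when $\theta=0$ and $2t-12t^2$ when $\theta=1$. Both maxima are interior, so $Q(1)=\frac1{12}<\frac16=Q(0)$.

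## 6 Conclusion

We showed that a scheme can inherit every binary calibration function if and only if it is allowed $\binom K2$ scores. For the usual losses with $K$ or $K-1$ scores, additional conditions on $\varphi$, such as those of Ávila Pires and Szepesvári (2016), are therefore unavoidable. Neither recoding the scores nor changing the selector removes the need for them.

The lower bound concerns schemes fixed before $\varphi$ is chosen. For one particular $\varphi$, fewer scores may suffice, as they do for the hinge loss in the scheme of Lee et al. (2004). The bound also concerns a single loss fixed in advance. The filter tree of Beygelzimer et al. (2009) uses only $K-1$ binary problems, but defines later problems from the solutions to earlier ones.

Our analysis does not cover losses that take a maximum over terms, apply a nonlinear outer function, or impose inequality constraints on the scores. We do not know whether these operations can lower the threshold. It would also be interesting to know whether, for a general cost matrix, the threshold is the number of distinct hyperplanes that contain a decision boundary.

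## References

Allwein, E. L., Schapire, R. E., and Singer, Y. (2000). Reducing multiclass to binary: A unifying approach for margin classifiers. *JMLR*, 1:113–141.

Ávila Pires, B. and Szepesvári, C. (2016). Multiclass classification calibration functions. arXiv:1609.06385.

Ávila Pires, B., Szepesvári, C., and Ghavamzadeh, M. (2013). Cost-sensitive multiclass classification risk bounds. *ICML*.

Bartlett, P. L., Jordan, M. I., and McAuliffe, J. D. (2006). Convexity, classification, and risk bounds. *JASA*, 101(473):138–156.

Beygelzimer, A., Langford, J., and Ravikumar, P. (2009). Error-correcting tournaments. arXiv:0902.3176.

Doğan, Ü., Glasmachers, T., and Igel, C. (2016). A unified view on multi-class support vector classification. *JMLR*, 17(45):1–32.

Friedman, J. H. (1996). Another approach to polychotomous classification. Technical report, Stanford University.

Frongillo, R. and Waggoner, B. (2021). Surrogate regret bounds for polyhedral losses. arXiv:2110.14031.

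Holliday, W. H. and Pacuit, E. (2023). Split Cycle: A new Condorcet-consistent voting method independent of clones and immune to spoilers. *Public Choice*, 197.

Langford, J. and Beygelzimer, A. (2005). Sensitive error correcting output codes. *COLT*.

Lee, Y., Lin, Y., and Wahba, G. (2004). Multicategory support vector machines. *JASA*, 99(465):67–81.

Mohri, M. and Zhong, Y. (2026). Linear-core surrogates: Smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742.

Mroueh, Y., Poggio, T., Rosasco, L., and Slotine, J.-J. (2012). Multiclass learning with simplex coding. *NIPS*.

Ramaswamy, H. G. and Agarwal, S. (2016). Convex calibration dimension for multiclass loss matrices. *JMLR*, 17(14):1–45.

Ramaswamy, H. G., Srinivasan Babu, B., Agarwal, S., and Williamson, R. C. (2014). On the consistency of output code based learning algorithms for multiclass learning problems. *COLT*.

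Rifkin, R. and Klautau, A. (2004). In defense of one-vs-all classification. *JMLR*, 5:101–141.

Schulze, M. (2011). A new monotonic, clone-independent, reversal symmetric, and Condorcet-consistent single-winner election method. *Social Choice and Welfare*, 36.

Steinwart, I. (2007). How to compare different loss functions and their risks. *Constructive Approximation*, 26(2):225–287.

Tewari, A. and Bartlett, P. L. (2007). On the consistency of multiclass classification methods. *JMLR*, 8:1007–1025.

Wang, Y. and Scott, C. (2024). Unified binary and multiclass margin-based classification. *JMLR*, 25.

Weston, J. and Watkins, C. (1998). Multi-class support vector machines. Technical Report CSD-TR-98-04, Royal Holloway.

Zhang, T. (2004). Statistical analysis of some multi-category large margin classification methods. *JMLR*, 5:1225–1251.

Zou, H., Zhu, J., and Hastie, T. (2006). The margin vector, admissible loss and multiclass margin-based classifiers. Technical report, Stanford University.

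## A Proofs

*Proof of Lemma 4.1.* Let $g_y=\int\gamma(z)\,a\,d\mu_y$. If $v\in N(E)$, only terms outside $E$ contribute to $g_y\cdot v$. By Condition 2,
$$
g_y\cdot v=\tfrac12(Mv)_y\qquad(v\in N(E)).\tag{A.1}
$$
Condition 1 says that $\sum_yp_yg_y=0$. So $p$ is orthogonal to the subspace $M(N(E))$.

Since $E$ locks the pair, $e_i-e_k$ lies outside this subspace. Hence there is $h$ orthogonal to it with $h_i-h_k=1$. Replacing $h$ by $h-(\sum_yh_y)p$ preserves both properties, because $p_i=p_k$, and makes $h\in\mathcal S_0$.

Put $g=\sum_yh_yg_y$. By (A.1), $g$ is orthogonal to $N(E)=N(E')$, which is the kernel of the seminorm $x\mapsto\int_{E'}|a\cdot x|\,d\mu$. In finite dimension this gives a constant $C_1>0$ such that
$$
|g\cdot x|\le C_1\int_{E'}|a\cdot x|\,d\mu\qquad(x\in\mathbb R^d).\tag{A.2}
$$
Let $\kappa=\frac12\min_yp_y$ and $C=\max\{C_1/\kappa,\ 2C_1\mu(E')\}$. Choose $\varepsilon_0$ so that, for $\varepsilon\le\varepsilon_0$, Lemma 3.1 applies and all coordinates of $p\pm\varepsilon h$ are at least $\kappa$.

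Define
$$
B(z,\xi)=\varphi(z+\xi)-\varphi(z)-\gamma(z)\xi=\int_0^\xi(\gamma(z+w)-\gamma(z))\,dw\ge0.
$$
Since $\gamma$ is non-decreasing, (4.2) implies that, a.e. on $E'$,
$$
B(z,\xi)\ge\frac{C_1\varepsilon}{\kappa}(|\xi|-t)\qquad\text{for all }\xi\in\mathbb R.
$$
For $q=p\pm\varepsilon h$ and any $x\in\mathbb R^d$, Condition 1 and (A.2) now give
$$
\begin{aligned}
R(s+x,q)-R(s,q)&=\pm\varepsilon\,g\cdot x+\int B(z,a\cdot x)\,d\mu_q\\
&\ge-C_1\varepsilon\int_{E'}|a\cdot x|\,d\mu+\kappa\int_{E'}B(z,a\cdot x)\,d\mu\\
&\ge-C_1\mu(E')\,\varepsilon t.
\end{aligned}
$$
The two regrets $\operatorname{Reg}(s,p\pm\varepsilon h)$ therefore sum to at most $C\varepsilon t$, so
$$
2H(p)-H(p+\varepsilon h)-H(p-\varepsilon h)\le C\varepsilon t.
$$
The left side is the same for every equivalent scheme, and Lemma 3.1 finishes the proof. ∎

*Proof of Lemma 4.3.* If the scheme is not coercive, take $r\ne0$ with $a\cdot r\le0$ a.e. Restrict each $\mu_y$ to $\{a\cdot r=0\}$. The risk $R'$ of the restricted scheme depends only on the projection of $s$ onto $r^\perp$, so this is a scheme of dimension $d-1$.

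For non-decreasing admissible $\varphi$,
$$
R(s,p)\ge R'(s,p)+\mu_p\{a\cdot r<0\}\inf\varphi.
$$
By dominated convergence, $R(s+\lambda r,p)$ tends to the right side as $\lambda\to\infty$. The two optimal risks thus differ by $\mu_p\{a\cdot r<0\}\inf\varphi$, which is linear in $p$. After at most $d$ such steps we reach an equivalent coercive scheme. Restriction preserves finite support.

Now let the scheme be coercive and $p\in\Delta^\circ$. The case $d=0$ is trivial. Otherwise $r\mapsto\int(a\cdot r)_+\,d\mu_p$ has a positive minimum on the unit sphere. Since $\varphi_0(t)\ge t_+$, the logistic risk tends to infinity with $\|s\|$. Its Hessian,
$$
\int\sigma'(a\cdot s+b)\,aa^\top d\mu_p,
$$
is positive definite. So the logistic risk has a unique minimizer $s(p)$.

The function $\varphi_0$ extends holomorphically to the strip $|\operatorname{Im}t|<\pi$, and the measures have bounded support. Hence the risk is real-analytic in $(s,p)$, and the analytic implicit function theorem shows that $s(p)$ is real-analytic.

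Finally, $|\varphi_\tau-\varphi_0|\le\tau$ implies that the two risks differ by $O(\tau)$, uniformly in $s$. The risk with $\varphi_\tau$ therefore also tends to infinity with $\|s\|$, and it has a minimizer $s_\tau$. The logistic regret of $s_\tau$ is $O(\tau)$, so $s_\tau$ stays bounded as $\tau\to0$ and its only limit point is $s(p)$. ∎
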